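\documentclass[11pt, fleqn, leqno, a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm, geometry, parskip}
\def\bb{\mathbf{b}} \def\bd{\mathbf{d}} \def\bp{\mathbf{p}} \def\bq{\mathbf{q}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bx{\mathbf{x}} \def\by{\mathbf{y}}
\def\bz{\mathbf{z}} \def\zero{\mathbf{0}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{\textbf{A short convergence proof for the Twin gradient method}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main convergence result of De Magistris, Hochstenbach, and Toraldo for the Twin gradient method. One comparison with a constant-step gradient iteration controls the mutual distance, the stepsizes, and the errors together, without case distinctions or formulas for the stepsizes. All the original conclusions follow, with explicit constants and a better stepsize estimate. The argument extends to damped steps and to smooth strongly convex functions. An example shows that the exponents in the rates cannot be increased.
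\end{abstract}

\section{Introduction}
We consider the strictly convex quadratic problem
\begin{equation}\label{eq:quad}
\min_{\bx\in\R^n} f(\bx)=\tfrac12\,\bx^\top A\bx-\bb^\top\bx .
\end{equation}
The matrix $A$ is symmetric, with extreme eigenvalues $0<\lambda_1\le\lambda_n$. We denote the minimizer by $\bx^*$ and the Euclidean norm by $\|\cdot\|$, and we set
\[
\kappa=\frac{\lambda_n}{\lambda_1},\qquad r=\frac{\kappa-1}{\kappa+1}.
\]

Stepsize rules such as those of Barzilai and Borwein \cite{BB} extract their information from a single sequence of iterates. Van Lith, Hansen, and Hochstenbach \cite{VHH} instead coupled two Kaczmarz sequences, choosing the steps that bring them closest together. De Magistris, Hochstenbach, and Toraldo \cite{DHT} transferred this principle to gradient iterations. Their main convergence result \cite[Prop.~3.8]{DHT} states that both sequences converge R-linearly to the solution of \eqref{eq:quad}, provided that the search directions do not align too quickly.

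To our knowledge, theirs is the only proof available. It combines three separate arguments. The mutual distance is bounded through an auxiliary method of minimal residual type \cite[Lemma~3.6, Prop.~3.7]{DHT}. The gradients are bounded in two cases, according to the sign of their inner product \cite[Prop.~3.2]{DHT}, and one case relies on an inequality for normalized vectors quoted from \cite{Mal}. One of the stepsize estimates is obtained from closed formulas, with interior and boundary steps treated separately \cite[Lemma~2.1]{DHT}.

We replace these arguments by one observation: \emph{two steps along well separated directions that do not move the iterates apart must both be short}. This applies to the Twin steps. It applies equally to the steps of a contractive gradient iteration, and a point that is moved little by a contraction is close to its fixed point. The stepsize bound and the error bound are therefore the same inequality. The auxiliary method, the normalization inequality, the closed formulas, and both case distinctions are no longer needed.

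Section~\ref{sec:method} recalls the method. The complete proof is in Subsections~\ref{sec:Rk} and~\ref{sec:quad}, and Subsection~\ref{sec:damp} gives extensions. Section~\ref{sec:sharp} examines the sharpness of the estimates, and Section~\ref{sec:concl} concludes.

\section{The Twin method}\label{sec:method}
Following \cite{DHT}, we associate with the iterates $\bx_k,\bz_k$ the quantities
\[
\bp_k=-\frac{\nabla f(\bx_k)}{\|\nabla f(\bx_k)\|},\qquad
\bq_k=-\frac{\nabla f(\bz_k)}{\|\nabla f(\bz_k)\|},
\]
\[
\bd_k=\bx_k-\bz_k,\qquad \gamma_k=\bp_k^\top\bq_k,\qquad
R_k=\frac{\|\bd_k\|}{1-|\gamma_k|}.
\]
As in \cite{DHT}, these are understood to be defined at every iteration, that is, the gradients are non-zero and $|\gamma_k|<1$. The Twin stepsizes are
\begin{equation}\label{eq:twin}
(\alpha_k,\beta_k)=\operatorname*{arg\,min}_{\alpha,\,\beta\,\ge\,0}\ \|\bd_k+\alpha\,\bp_k-\beta\,\bq_k\|,
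\end{equation}
and the undamped iteration is
\begin{equation}\label{eq:update}
\bx_{k+1}=\bx_k+\alpha_k\,\bp_k,\qquad \bz_{k+1}=\bz_k+\beta_k\,\bq_k .
\end{equation}
The minimizer in \eqref{eq:twin} exists and is unique, since $\bp_k$ and $\bq_k$ are linearly independent. Algorithm~1 of \cite{DHT} evaluates it in closed form, but we only use its minimality. The hypothesis of the convergence result is the following.

\begin{assumption}[{\cite[Assumption~2]{DHT}}]\label{ass:R}
For some $M>0$, we have $R_k\le M$ for every $k$.
\end{assumption}

We estimate the errors and the stepsizes together, through
\[
E_k=\max\{\,\|\bx_k-\bx^*\|,\ \|\bz_k-\bx^*\|,\ \alpha_k,\ \beta_k\,\}.
\]

\section{Convergence Analysis}
\subsection{A bound in terms of $R_k$}\label{sec:Rk}
Let $T(\bx)=\bx-\tau\,\nabla f(\bx)$, where $\tau=2/(\lambda_1+\lambda_n)$ is the classical Richardson stepsize (see, e.g., \cite{Saad}). Then $T(\bx)-T(\bz)=(I-\tau A)(\bx-\bz)$, and the eigenvalues of the symmetric matrix $I-\tau A$ lie in $[-r,r]$. Hence
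\begin{equation}\label{eq:T}
\|T(\bx)-T(\bz)\|\le r\,\|\bx-\bz\|\quad\text{for all }\bx,\bz,\qquad T(\bx^*)=\bx^* .
\end{equation}

\begin{proposition}\label{prop:key}
For problem \eqref{eq:quad}, every iteration of \eqref{eq:twin}--\eqref{eq:update} satisfies
\begin{equation}\label{eq:key}
\|\bd_{k+1}\|\le r\,\|\bd_k\|,\qquad E_k\le\kappa\,\sqrt{R_k\,\|\bd_k\|}.
\end{equation}
\end{proposition}

\begin{proof}
We omit the index $k$. Write $T(\bx)=\bx+\bar\alpha\,\bp$ and $T(\bz)=\bz+\bar\beta\,\bq$, where $\bar\alpha=\tau\|\nabla f(\bx)\|$ and $\bar\beta=\tau\|\nabla f(\bz)\|$. The pair $(\bar\alpha,\bar\beta)$ is feasible in \eqref{eq:twin}, so
\begin{equation}\label{eq:compare}
\|\bd+\alpha\,\bp-\beta\,\bq\|\le\|\bd+\bar\alpha\,\bp-\bar\beta\,\bq\|=\|T(\bx)-T(\bz)\|\le r\,\|\bd\|.
\end{equation}
This is the first claim.

Let $(s,t)$ be either of the pairs $(\alpha,\beta)$ and $(\bar\alpha,\bar\beta)$. Then
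\begin{equation}\label{eq:gram}
(1-|\gamma|)(s^2+t^2)\le s^2+t^2-2\gamma st=\|s\,\bp-t\,\bq\|^2\le(1+r)^2\,\|\bd\|^2,
\end{equation}
where we used $2|st|\le s^2+t^2$ on the left, and \eqref{eq:compare} with the triangle inequality on the right. Thus $\alpha,\beta,\bar\alpha,\bar\beta$ are all at most $(1+r)\sqrt{R\,\|\bd\|}$.

Finally, \eqref{eq:T} gives
\[
\|\bx-\bx^*\|\le\|\bx-T(\bx)\|+\|T(\bx)-T(\bx^*)\|\le\bar\alpha+r\,\|\bx-\bx^*\|.
\]
Hence $\|\bx-\bx^*\|\le\bar\alpha/(1-r)$, and likewise $\|\bz-\bx^*\|\le\bar\beta/(1-r)$. The second claim follows from $1+r\le(1+r)/(1-r)=\kappa$.
\end{proof}

\subsection{The convex quadratic case}\label{sec:quad}
The convergence result now follows by substitution.

\begin{proposition}[{\cite[Prop.~3.8]{DHT}, with explicit constants}]\label{prop:main}
Apply \eqref{eq:twin}--\eqref{eq:update} to problem \eqref{eq:quad}, and let Assumption~\ref{ass:R} hold.
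\begin{enumerate}
\item For every $k$,
\[
\|\bx_k-\bx^*\|,\ \|\bz_k-\bx^*\|,\ \alpha_k,\ \beta_k\ \le\ \kappa\,\sqrt{M\,\|\bd_0\|}\ r^{k/2}.
\]
In particular, $\bx_k,\bz_k\to\bx^*$ and $\alpha_k,\beta_k\to0$, all R-linearly.
\item If $R_k\to0$, then $\|\bx_k-\bx^*\|^2$, $\|\bz_k-\bx^*\|^2$, $\alpha_k^2$, and $\beta_k^2$ are $o(\|\bd_k\|)$.
\item Suppose that $R_k\le K\|\bd_k\|^p$ for every $k$, where $K>0$ and $p\in(0,1]$. Then
\[
\|\bx_k-\bx^*\|,\ \|\bz_k-\bx^*\|,\ \alpha_k,\ \beta_k\ \le\ \kappa\,\sqrt K\,\|\bd_k\|^{(1+p)/2}=\calo\big(r^{k(1+p)/2}\big).
\]
Moreover, $\alpha_k,\beta_k=\calo(\varepsilon^p)$ whenever $\|\bd_k\|=\calo(\varepsilon)$.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:key}, $\|\bd_k\|\le r^k\|\bd_0\|$ and $E_k^2\le\kappa^2R_k\|\bd_k\|$. Insert, in turn, $R_k\le M$, $R_k=o(1)$, and $R_k\le K\|\bd_k\|^p$. The last assertion follows from $\|\bd_k\|^{(1+p)/2}\le\|\bd_0\|^{(1-p)/2}\,\|\bd_k\|^p$.
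\end{proof}

This proves every assertion of \cite[Prop.~3.8]{DHT}. For $p<1$, item~3 also improves the exponent of $\|\bd_k\|$ in the stepsize bound from $p$ to $(1+p)/2$.

\begin{remark}
The contraction of $\bd_k$, and the idea of proving it by comparison with a common gradient stepsize, are due to \cite[Prop.~3.7]{DHT}. The left inequality in \eqref{eq:gram} reflects the fact that the Gram matrix of $\bp_k,-\bq_k$ has smallest eigenvalue $1-|\gamma_k|$. This eigenvalue appears in \cite[Secs.~2 and~4]{DHT} in connection with the stepsizes, and a related use of the law of cosines, for the two errors, is found in \cite[Eq.~(3.1)]{VHH}. The last step in the proof of Proposition~\ref{prop:key} is the standard residual estimate for Banach's contraction principle. Our contribution is to apply \eqref{eq:gram} to the comparison steps as well as to the Twin steps, so that \eqref{eq:compare} yields all the estimates.
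\end{remark}

\subsection{Damping and general functions}\label{sec:damp}
Given factors $\eta_k\in(0,1]$, the damped method of \cite{DHT} replaces \eqref{eq:update} by
\begin{equation}\label{eq:damped}
\bx_{k+1}=\bx_k+\eta_k\,\alpha_k\,\bp_k,\qquad \bz_{k+1}=\bz_k+\eta_k\,\beta_k\,\bq_k .
\end{equation}

\begin{proposition}\label{prop:damped}
For problem \eqref{eq:quad}, the iteration \eqref{eq:twin}, \eqref{eq:damped} satisfies
\[
\|\bd_{k+1}\|\le\big(1-(1-r)\,\eta_k\big)\,\|\bd_k\|,\qquad E_k\le\kappa\,\sqrt{R_k\,\|\bd_k\|}.
\]
If $\sum_k\eta_k=\infty$, then $\bd_k\to\zero$ and, under Assumption~\ref{ass:R}, $E_k=\calo(\|\bd_k\|^{1/2})\to0$. If $\eta_k\ge\eta>0$ for every $k$, then Proposition~\ref{prop:main} holds with $1-(1-r)\,\eta$ in place of $r$.
\end{proposition}

\begin{proof}
The proof of the bound on $E_k$ did not use the update rule. For the distance, apply \eqref{eq:compare} to
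\[
\bd_{k+1}=(1-\eta_k)\,\bd_k+\eta_k\,(\bd_k+\alpha_k\,\bp_k-\beta_k\,\bq_k).
\]
In particular, $\|\bd_k\|\le\|\bd_0\|\exp\big(-(1-r)\sum_{j<k}\eta_j\big)$. The remaining claims follow by the same substitutions as before.
\end{proof}

This contains \cite[Props.~3.16 and~3.17]{DHT}, where $\{\eta_k\}$ is positive, non-decreasing, and tends to $1$. It also supplies an R-linear rate in that setting.

The quadratic structure entered only through \eqref{eq:T}, which leads to a further extension.

\begin{proposition}
Let $f\in C^1(\R^n)$ be $\mu$-strongly convex, $\mu>0$, with $L$-Lipschitz gradient. Then Propositions~\ref{prop:key}--\ref{prop:damped} hold for $f$, with $\kappa=L/\mu$ and $r=(\kappa-1)/(\kappa+1)$.
\end{proposition}

\begin{proof}
It suffices to verify \eqref{eq:T} for $\tau=2/(\mu+L)$. Clearly $T(\bx^*)=\bx^*$. Put $\bd=\bx-\bz$ and $\by=\nabla f(\bx)-\nabla f(\bz)$. For such $f$, \cite[Thm.~2.1.12]{Nes} states that $(\mu+L)\,\by^\top\bd\ge\mu L\,\|\bd\|^2+\|\by\|^2$. Therefore
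\[
\|T(\bx)-T(\bz)\|^2=\|\bd\|^2-2\tau\,\by^\top\bd+\tau^2\|\by\|^2\le(1-\tau^2\mu L)\,\|\bd\|^2=r^2\,\|\bd\|^2. \qedhere
\]
\end{proof}

\begin{remark}
Suppose only that $\nabla f$ is $L$-Lipschitz. For $s=\|\nabla f(\bx_k)\|$ and $t=\|\nabla f(\bz_k)\|$ we have $s\,\bp_k-t\,\bq_k=\nabla f(\bz_k)-\nabla f(\bx_k)$. The left inequality in \eqref{eq:gram}, which holds for all $s,t$, then gives
\[
\|\nabla f(\bx_k)\|^2+\|\nabla f(\bz_k)\|^2\le\frac{L^2\,\|\bd_k\|^2}{1-|\gamma_k|}=L^2R_k\,\|\bd_k\|.
\]
This strengthens \cite[Prop.~3.2]{DHT}. It also covers the Twin phase of the hybrid method \cite[Prop.~5.1]{DHT}. If that method never switches, its tests ensure $|\gamma_k|\le\gamma^*$ and $\|\bd_k\|\le\bar\rho\,\|\bd_{k-1}\|$ after the last restart, for fixed $\gamma^*,\bar\rho\in(0,1)$. Both gradient norms are then at most $L\,(1-\gamma^*)^{-1/2}\,\|\bd_k\|=\calo(\bar\rho^{\,k})$.
\end{remark}

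\section{Sharpness analysis}\label{sec:sharp}
The following Twin iterations can be computed exactly. They attain the order of the bound on $E_k$ in \eqref{eq:key}.

\begin{example}
Let $0<\rho<1$, $\sigma\ge\rho$, $A=\operatorname{diag}(1-\rho,\,1+\rho,\,1+\sigma)$, and $\bb=\zero$. Define $\bx_k=\bv_k+\bu_k$ and $\bz_k=\bv_k-\bu_k$, where
\[
\bu_k=\big(\rho^k\sqrt{1+\rho},\ (-\rho)^k\sqrt{1-\rho},\ 0\big)^\top,\qquad
\bv_k=\big(0,\ 0,\ (-\sigma)^k\big)^\top .
\]
Then $\bx_{k+1}=\bx_k-\nabla f(\bx_k)$ and $\bz_{k+1}=\bz_k-\nabla f(\bz_k)$. The two gradients $A\bv_k\pm A\bu_k$ are linearly independent. Both are orthogonal to $\bd_{k+1}=2\bu_{k+1}$, because $\bu_{k+1}^\top A\bv_k=0$ and
\[
\bu_{k+1}^\top A\bu_k=(1-\rho^2)\,\big(\rho^{2k+1}+(-\rho)^{2k+1}\big)=0 .
\]
The positive stepsizes $\alpha_k=\|\nabla f(\bx_k)\|$ and $\beta_k=\|\nabla f(\bz_k)\|$ thus satisfy the normal equations of \eqref{eq:twin}, so these sequences are generated by the undamped Twin method.

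Set $U_k=\|A\bu_k\|^2=2(1-\rho^2)\rho^{2k}$ and $V_k=\|A\bv_k\|^2=(1+\sigma)^2\sigma^{2k}$. Then
\[
1-|\gamma_k|=1-\frac{|V_k-U_k|}{V_k+U_k}=\frac{2\min\{U_k,V_k\}}{U_k+V_k}=\Theta\big((\rho/\sigma)^{2k}\big).
\]
Since $\|\bd_k\|=2\sqrt2\,\rho^k$, we get $R_k=\Theta((\sigma^2/\rho)^k)$. Both errors and both stepsizes are therefore
\[
\Theta(\sigma^k)=\Theta\big(\sqrt{R_k\,\|\bd_k\|}\,\big).
\]
\end{example}

Choose $\sigma=\rho^{(1+p)/2}$ with $p\in[0,1]$. Then $R_k=\Theta(\|\bd_k\|^p)$, so Assumption~\ref{ass:R} holds. Here $1-r=2(1-\rho)/(2+\sigma-\rho)$, and hence $\log\sigma/\log r\to(1+p)/2$ as $\rho\to1$. Consequently, the exponents $1/2$ and $(1+p)/2$ in Proposition~\ref{prop:main} cannot be replaced by larger ones valid for all problems \eqref{eq:quad}.

For $\sigma>1$, both sequences diverge although $\bd_k\to\zero$. Thus Assumption~\ref{ass:R} cannot simply be dropped.

\section{Conclusions}\label{sec:concl}
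We have derived the convergence result of \cite{DHT} from the comparison \eqref{eq:compare} and the elementary inequality \eqref{eq:gram}. The proof needs only that a constant gradient step is a contraction, which is why damping and strongly convex objectives require almost no further work. As in \cite{DHT}, convergence is conditional on the behavior of $R_k$. We have not addressed which starting pairs keep this ratio bounded.

\end{document}
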